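# Automatic Bernstein Condition and Fast Learning Rates for SVM with Additive Multi-Kernel Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for the sparse multi-kernel support vector machine (SVM) rest on two hypotheses about the minimizer of the hinge risk: that it is smooth, and that it satisfies a Bernstein condition. We ask when these hypotheses are true for additive kernels. For a Lipschitz minimizer without flat pieces we prove a dichotomy. Either it is not unique, or the Bernstein condition holds with the best parameter $\kappa=1$. The second case occurs exactly when every minimizer uses at least three variables. We then show that if the signal is spread over many variables, the minimizer is automatically unique and Lipschitz, with a dimension-free Bernstein constant. The Lasso-type SVM therefore attains the rate $s(n^{-2/3}+\log M/n)$ under conditions on the class densities alone, with no low-noise assumption.

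## 1 Introduction

Sparse multi-kernel SVM fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHS), of which only $s$ are relevant. Its target is the minimizer $f^*$, among such sums, of
$$\mathcal E(f)=\mathbb E\,\phi(Yf(X)),\qquad \phi(t)=(1-t)_+ .$$
Lv, Wang, Liu and Liu [15] obtained fast rates by assuming that the components of $f^*$ lie in RKHS balls and that
$$\mathcal E(f)-\mathcal E(f^*)\ge c_0\|f-f^*\|_2^{2\kappa}.\tag{1}$$

It is not clear that these assumptions are compatible. For infinite-dimensional classes, the verifications of (1) known to us require $f^*$ to be the Bayes rule, with values $\pm1$ [1, 4, 12]. A smooth $f^*$ typically takes these values only on a null set. The hinge loss is locally linear everywhere else, so all the curvature of $\mathcal E$ sits on the two surfaces $\{f^*=\pm1\}$. Inequality (1) asks these surfaces to control an infinite-dimensional space of perturbations.

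We show that they do for additive kernels, provided that three variables are needed. Theorem 1 gives an exact criterion for regular minimizers, under which uniqueness alone forces $\kappa=1$. Theorem 2 makes no assumption on $f^*$: when no single variable is influential, it derives existence, uniqueness, sparsity, smoothness and the Bernstein condition from the distribution. Corollary 1 gives the resulting rates. Theorem 3 shows that the classifier approaches the Bayes error in symmetric additive index models with many active variables, although its hinge approximation error does not vanish.

**Notations.** The pair $(X,Y)$ takes values in $[0,1]^M\times\{\pm1\}$, with $\mathbb P(X\in dx,Y=y)=p_y(x)\,dx$. The norm $\|\cdot\|$ is that of $L_2(dx)$, and Leb is Lebesgue measure. Let $\mathcal F$ be the space of square-integrable additive functions, written orthogonally as
$$f=f_0+\sum_{m=1}^Mf_m(x_m),\qquad f_0\in\mathbb R,\quad \int_0^1f_m=0 .$$
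We call $f_1,\dots,f_M$ the components, and put $f_{-m}=f-f_m$ and $\operatorname{Var}f=\|f-f_0\|^2$. The set $\mathcal F_B$ consists of the $f\in\mathcal F$ whose components are bounded by $B$. An *oracle* is a bounded minimizer of $\mathcal E$ over $\mathcal F$. A *slice* is a set $\{x:x_m=t\}$.

## 2 Preliminaries and Algorithms

Let $K_0\equiv1$. For $m\ge1$, let $K_m$ be a kernel on the $m$-th coordinate whose RKHS $\mathcal H_m$ consists of functions with integral zero. If each $\mathcal H_m$ is dense among such functions and $X$ has a bounded density, a minimizer over $\sum_m\mathcal H_m$ is an oracle.

We adopt the kernel conditions of [15]. For some $\tau\in(0,1)$ and $c_1>0$, we require $K_m(x,x)\le1$, the $\ell$-th eigenvalue of $K_m$ is at most $c_1\ell^{-1/\tau}$, and $\|g\|_\infty\le c_1\|g\|^{1-\tau}\|g\|_{K_m}^\tau$. The *Sobolev kernel*, defined by $\|g\|_{K_m}=\|g'\|$, satisfies these with $\tau=1/2$.

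Given $n$ i.i.d. observations, let $\mathcal E_n$ and $\|\cdot\|_n$ be the empirical risk and norm. Put $N=M+n+1$ and $\epsilon^2=n^{-1/(1+\tau)}+\log N/n$. We use the estimator of [15], with balls of radius $B_0$:
$$\hat f\in\mathop{\arg\min}_{\max_m\|f_m\|_{K_m}\le B_0}\Big\{\mathcal E_n(f)+\lambda\sum_{m=0}^M\sqrt{\|f_m\|_n^2+\epsilon^2\|f_m\|_{K_m}^2}\Big\}.\tag{2}$$

The hinge risk grows at most linearly. The natural global form of (1) with $\kappa=1$ is therefore the following: for every $B$ there is $c_B>0$ such that
$$\mathcal E(f^*+h)-\mathcal E(f^*)\ge c_B\min\{\|h\|^2,\|h\|\}\qquad\text{for all }h\in\mathcal F_B.\tag{3}$$
No smoothness is required of $h$, so (3) applies to all additive kernels at once.

## 3 Main Results

Fix $a\in(0,1)$ and $L,\gamma>0$.

**Assumption A** (Overlap condition). We have $a\le p_1+p_{-1}\le1/a$. Moreover, $p_{\pm1}\ge ae^{-|u|}$ for some $u\in\mathcal F_L$ with $\|u\|\le L$.

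The choice $u=0$ means that both densities are bounded below. A general $u$ admits additive logistic models whose log-odds are not bounded uniformly in $M$. Under Assumption A, $\|\cdot\|$ is equivalent to the $L_2$ norm of the design.

**Assumption B** (Influence condition). Each $p_y$ is $L_m$-Lipschitz in $x_m$, and $\sum_mL_m^2\le L^2$.

The densities need not have any additive or product structure. The case $L_m=0$ corresponds to an independent uniform noise variable.

**Assumption C** (Signal condition). Some $f^\circ\in\mathcal F$ with $\|f^\circ\|\le L$ satisfies $\mathcal E(f^\circ)\le\min_{t\in\mathbb R}\mathcal E(t)-\gamma$.

### 3.1 Bernstein Condition and Oracle Rates

Call $f\in\mathcal F$ *regular* if it is nonconstant and each nonzero component is Lipschitz with level sets of measure zero. Nonconstant additive functions that are analytic on the closed cube are regular.

**Theorem 1.** *Let Assumption A hold with $u=0$, and let $f^*$ be a regular oracle. The following are equivalent.*

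*(a) The growth bound (3) holds.*

*(b) For some $\kappa\ge1$ and $c_0>0$, inequality (1) holds for all $f\in\mathcal F$ with $\|f-f^*\|_\infty\le1$.*

*(c) $f^*$ is the only oracle.*

*(d) Every oracle depends on at least three variables.*

*(e) $f^*$ has at least three nonzero components, $\min f^*<-1$, $\max f^*>1$, and $f^*$ maps no slice into $[-1,1]$.*

*In this case $c_B$ depends only on $a$, $B$, $f_0^*$, and the ranges and Lipschitz constants of the nonzero components.*

Thus, for regular oracles and bounded additive perturbations, the best Bernstein parameter is never a finite number greater than one.

**Remark.** Additivity of the hypothesis space matters. Suppose that a regular $f^*$ minimizes $\mathcal E$ over a linear space containing $1-(f^*)^2$, such as the space of all pairwise interactions. By identity (4) below, $f^*+t(1-(f^*)^2)$ is then another minimizer for small $|t|$.

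**Theorem 2.** *There are $\delta_0,D>0$, depending only on $(a,L,\gamma)$, with the following property. If Assumptions A, B and C hold and $\max_mL_m\le\delta_0$, then:*

*(i) there is exactly one oracle $f^*$;*

*(ii) $|f_0^*|\le D$, and each $f_m^*$ is $DL_m$-Lipschitz, so it vanishes if $L_m=0$;*

*(iii) the bound (3) holds with $c_B$ depending only on $(a,L,\gamma,B)$.*

**Corollary 1.** *Let $f^*$ be the oracle of Theorem 2, or an oracle satisfying the equivalent statements of Theorem 1. Suppose that $\max_m\|f_m^*\|_{K_m}\le B_0$, and put*
$$\Delta=\epsilon^2+\sum_{m=1}^M\min\{\epsilon^2,\epsilon\|f_m^*\|_{K_m}\}.$$
*There are $C_1,C$, depending only on $(a,\tau,c_1,B_0,c_{2B_0})$, such that if $\lambda=C_1^2\epsilon$ and $\epsilon+\Delta\le1/C$, then with probability at least $1-1/N$,*
$$\mathcal E(\hat f)-\mathcal E(f^*)+\|\hat f-f^*\|^2\le C\Delta .$$

*Under Theorem 2, the norm hypothesis holds automatically for the Sobolev kernel with $B_0=D$. If $s$ of the $L_m$ are nonzero, the bound is then $O\big(s(n^{-2/3}+\log M/n)\big)$.*

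### 3.2 Relative Classification Error

Let $\mathcal R$ be the misclassification error and $f_c$ a Bayes rule. The bound on $\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)$ in [15, Theorem 2] contains the term $\mathcal E(f^*)-\mathcal E(f_c)$. The next result treats a setting in which that term stays large.

Fix a nonconstant, nondecreasing Lipschitz link $G$ with $G(-z)=1-G(z)$ and $G(z)\ge ae^{-|z|/a}$. The logistic link is an example. Consider models indexed by $n$ in which $X$ is uniform and $\mathbb P(Y=1\mid X)=G(u(X))$. Here $u\in\mathcal F$ has $u_0=0$, $\|u\|=1$, and $s$ nonzero components with Lipschitz constants $\ell_m$.

**Theorem 3.** *Suppose that $\sum_m\ell_m^2$ is bounded and $\max_m\ell_m\to0$. Then Theorem 2 applies, with fixed constants, for all large $n$. If also $s(n^{-2/3}+\log M/n)\to0$, the Sobolev-kernel estimator of Corollary 1 satisfies*
$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\to0\ \text{ in probability},\qquad\text{while}\qquad\liminf_n\{\mathcal E(f^*)-\mathcal E(f_c)\}>0 .$$

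### 3.3 Related Work

**I. Single kernel learning**

Lecué [12] relates growth of the hinge risk around the Bayes rule to the low-noise condition. Alquier, Cottet and Lecué [1] and Chinot, Lecué and Lerasle [4] verify Bernstein conditions when the oracle is that rule. In Theorem 2 the oracle is continuous and nonconstant, and no low-noise condition is imposed.

**II. Multiple kernel learning**

Koltchinskii and Yuan [10] obtain fast rates for losses with a positive second derivative. For the hinge loss, [15] and the partially linear analysis of [19] assume (1). The empirical process part of Corollary 1 comes from [10, 15]. Our contribution is to prove the population properties that it needs.

**III. High-dimensional learning**

(a) **Linear SVM.** The closest precursor is Koo, Lee, Kim and Park [11]. They express the Hessian as an integral over the two margin hyperplanes and prove it positive definite in fixed dimension. High-dimensional analyses assume eigenvalue bounds for this Hessian [9, 16, 21]. Our perturbations are infinite-dimensional and merely measurable, and we bound the risk itself.

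(b) **Additive SVM.** Christmann and Hable [5] prove consistency. Without a Bernstein or low-noise assumption, the excess risk bounds known to us are no faster than $n^{-1/2}$ [7, 20] and do not control $\|\hat f-f^*\|$. Additive quantile regression [6] obtains curvature from the conditional density of the response, which a binary label does not have.

| Work | Class | Source of curvature | Excess risk in $n$ |
|---|---|---|---|
| [1, 4] | contains the Bayes rule | low noise | depends on the class |
| [11] | linear, fixed dimension | proved | $n^{-1}$ |
| [7, 20] | multi-kernel, additive | not used | $n^{-1/2}$ or slower |
| [15] | multi-kernel | assumed | $n^{-1/(1+\tau)}$ if $\kappa=1$ |
| Theorem 1 | additive, regular oracle | characterized | $n^{-1/(1+\tau)}$ |
| Theorem 2 | additive | proved, dimension-free | $n^{-2/3}$ |

Several classical ideas enter the proofs. The role of three factors is familiar from additive utility theory [8] and from Pexider's equation on restricted domains [18]. Lemma 3 uses the splitting method for central limit theorems in total variation [2, 17]. The Jensen argument in Theorem 3 follows Li and Duan [13]; see [3] for the linear SVM in binary choice models.

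## 4 Examples

**Smooth oracles with three variables.** Let $s\ge3$ and $1/(s-1)<r<1$. Let $f=\sum_{m\le s}g_m(x_m)$ be regular, with each $g_m$ of range $[-r,r]$. Then $f$ satisfies (e). We construct a distribution for which it is an oracle.

Let $\chi_m(x_{-m})$ be the uniform probability density on $\{|f-g_m|<1-r\}$. Put
$$d=\mathbf 1_{f>1}-\mathbf 1_{f<-1},\qquad \bar d=\int d,\qquad d_m=\int(d-\bar d\chi_1)\,dx_{-m},\qquad w=\bar d\chi_1+\sum_{m\le s}d_m\chi_m .$$
The function $w$ is bounded and supported in $\{|f|<1\}$. Since $\int d_m=0$, it has the same one-dimensional marginals as $d$. Take $p_y=c(1+(yw)_+)$, where $c$ normalizes the total mass. Then $p_1\mathbf 1_{f<1}-p_{-1}\mathbf 1_{f>-1}=c(w-d)$ a.e., which is orthogonal to $\mathcal F$. By (4) and (5) below, $f$ is an oracle. So Theorem 1 applies to oracles of every smoothness.

**No low-noise condition.** In Theorem 3, choose $G=1/2$ on $[-3,3]$. For large $n$, the label is a fair coin on more than 99% of the input space. The fast rate of Corollary 1 still holds.

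**One dominant variable.** Let $X$ be uniform and $\mathbb P(Y=1\mid X=x)=1/4+x_1/2$. Assumptions A, B and C hold, but the oracle is $\operatorname{sgn}(x_1-1/2)$. The perturbation $h=-\mathbf 1\{1/2<x_1<1/2+t\}$ has $\|h\|^2=t$ and excess risk $t^2/2$. So both (ii) and (iii) of Theorem 2 can fail without the bound on $\max_mL_m$.

## 5 Conclusion

For regular additive oracles, the Bernstein condition with $\kappa=1$ is equivalent to the need for three variables. When the signal is sufficiently spread out, both this condition and smoothness of the oracle follow from the class densities.

Our constants are not explicit, because the proofs use compactness. Theorem 2 gives only Lipschitz regularity, so rates for smoother kernels still assume RKHS membership. We do not claim minimax optimality in $s$.

## Appendix A: Proofs

We first write the excess risk as a cost of crossing the two margins. Proposition 1 shows that this cost controls additive perturbations when there are at least three blocks of variables. For Theorem 2, we follow a path of regularized minimizers and keep their Lipschitz constants bounded by a local limit estimate.

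With $\operatorname{sgn}0=0$, define
$$b(t,v)=(-v\operatorname{sgn}t-|t|)_+,\qquad \beta(t,v)=b(t-1,v)+b(t+1,v).$$
Both are nonnegative and convex in $v$. The function $b(t,v)$ is the increment of $(\pm t)_+$ from $t$ to $t+v$, minus its one-sided directional derivative. Hence
$$\mathcal E(f+h)-\mathcal E(f)=\mathcal E'(f;h)+\sum_{y=\pm1}\int p_y\,b(f-y,h).\tag{4}$$
At an oracle, the directional derivative $\mathcal E'(f;h)$ is nonnegative for all $h\in\mathcal F$. If $\{|f|=1\}$ is null, then
$$\mathcal E'(f;h)=\int\big(p_{-1}\mathbf 1_{f>-1}-p_1\mathbf 1_{f<1}\big)h .\tag{5}$$

Write $F_\#$ for the image of a measure under $F$. An $\ell$-Lipschitz map $F:[0,1]\to\mathbb R$ expands measure by at most $\ell$, so
$$F_\#\mathrm{Leb}\ge\ell^{-1}\mathrm{Leb}\quad\text{on the range of }F.\tag{6}$$

**Proposition 1.** *Let $k\ge3$, and let $I_1,\dots,I_k$ be bounded open intervals such that*

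*(C1) $\sum_iI_i$ contains both $1$ and $-1$;*

*(C2) for every $i$ and $t\in\bar I_i$, the interval $t+\sum_{j\ne i}I_j$ contains $1$ or $-1$.*

*For all $c,\theta>0$ there is $C$ with the following property. Let $(\Omega_i,\nu_i)$ be measure spaces of mass at most one. Let $U_i:\Omega_i\to\bar I_i$ satisfy $(U_i)_\#\nu_i\ge c\,\mathrm{Leb}$ on $I_i$, and let $h_i\in L_2(\nu_i)$. Then, with $\nu=\bigotimes_i\nu_i$, $U=\sum_iU_i$ and $h=\sum_ih_i$,*
$$\int\min(h^2,1)\,d\nu\le C\int\beta(U,h)\,d\nu+\theta\sum_i\|h_i\|_{L_2(\nu_i)}^2 .$$

The proof is in Appendix B.

**Lemma 1.** *For $h\in\mathcal F$, $g\in\mathcal F_B$ and $R>0$,*
$$\int_{|g|>R}h^2\le12R^{-2}(\|g\|^2+B^2)\|h\|^2 .$$

*Proof.* If $h_0=g_0=0$, independence of the coordinates under Lebesgue measure gives
$$\int h^2g^2=\sum_m\int h_m^2g_m^2+\sum_{m\ne l}\big(\|h_m\|^2\|g_l\|^2+2\langle h_m,g_m\rangle\langle h_l,g_l\rangle\big)\le(B^2+3\|g\|^2)\|h\|^2 .$$
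In general, use $h^2\le2h_0^2+2(h-h_0)^2$ and the same bound for $g$. This gives $\int h^2g^2\le12(\|g\|^2+B^2)\|h\|^2$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $f^*$ be an oracle and $\Omega\subset[0,1]^M$. Suppose that for all $h\in\mathcal F$ and $\theta>0$,*
$$\int_{\Omega^c}h^2\le\tfrac14\|h\|^2,\qquad \int_\Omega\min(h^2,1)\le C_\theta\{\mathcal E(f^*+h)-\mathcal E(f^*)\}+\theta\|h\|^2 .$$
*Then (3) holds with $c_B=\theta/C_\theta$, where $\theta=1/(192(1+B^2))$.*

*Proof.* Let $h\in\mathcal F_B$ with $\|h\|\le1$, and put $R^2=48(1+B^2)$. Lemma 1 gives $\int_{|h|>R}h^2\le\|h\|^2/4$. Hence $\int_\Omega\min(h^2,1)\ge\|h\|^2/(2R^2)=2\theta\|h\|^2$, which proves this case. If $\|h\|>1$, apply it to $h/\|h\|$ and use convexity of $\mathcal E$. ∎

**Lemma 3.** *For all $v,V,L,R>0$ there are $c,R'>0$ such that, for every $\Lambda$, there is $\delta>0$ with the following property in every dimension. Let $f,u\in\mathcal F$, where the components of $f$ are $\ell_m$-Lipschitz and*
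$$\sum_m\ell_m^2\le\Lambda^2,\quad\max_m\ell_m\le\delta,\quad\operatorname{Var}f\ge v,\quad\|f\|\le V,\quad\|u\|\le L .$$
*Then $f_\#(\mathrm{Leb}|_{\{|u|\le R'\}})\ge c\,\mathrm{Leb}$ on $[-R,R]$.*

The proof is in Appendix C. It is essential below that $c$ and $R'$ do not depend on $\Lambda$.

### Proof of Theorem 1

By regularity, $\{|f^*|=1\}$ is null. The linear functional (5) is nonnegative on $\mathcal F$ and therefore vanishes there. By (4), for bounded $h\in\mathcal F$,
$$f^*+h\text{ is an oracle}\iff\beta(f^*,h)=0\ \text{a.e.}\tag{7}$$

The implication (a)⇒(b) is immediate. For (b)⇒(c), apply (1) near $f^*$ on the segment joining it to another oracle.

*(c)⇒(d).* Otherwise, after relabelling, $f^*=F_1(x_1)+F_2(x_2)$ with $F_1$ continuous and nonconstant. The additive function
$$h=\frac{\sin2\pi F_1+\sin2\pi F_2}{2\pi}=\frac{\sin(\pi f^*)\cos(\pi(F_1-F_2))}{\pi}$$
is nonzero and satisfies $|h|\le|f^*\pm1|$. Thus $\beta(f^*,h)=0$, contradicting (c).

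*(d)⇒(e).* Clearly $f^*$ has at least three nonzero components. Observe that $\beta(t,1-t)=0$ for $t\ge-1$, and $\beta(t,-1-t)=0$ for $t\le1$. By (7), the constant $1$ is an oracle if $\min f^*\ge-1$, and the constant $-1$ is an oracle if $\max f^*\le1$. Both are excluded.

Suppose that the slice $\{x_m=t\}$ is mapped into $[-1,1]$. Then $f^*\ge-1$ where $f_m^*(x_m)\ge f_m^*(t)$, and $f^*\le1$ elsewhere. The function equal to $1$ on the first set and $-1$ on the second is then an oracle of one variable. This is also excluded.

*(e)⇒(a).* The restriction of $f^*$ to any slice has null level sets. Suppose that $f^*\ge1$ on $\{x_m=t\}$. Then $f^*>1$ a.e. on that slice. By continuity, the fraction of the strip $\{|x_m-t|\le\delta\}$ on which $f^*\le1$ tends to zero with $\delta$.

Take $h$ in (5) to be the indicator of the strip. On the strip, the integrand is at least $a$ where $f^*>1$, and at least $-1/a$ elsewhere. So $\mathcal E'(f^*;h)>0$ for small $\delta$, a contradiction. Similarly, no slice is mapped into $(-\infty,-1]$. With (e), it follows that the image of every slice has $1$ or $-1$ in its interior.

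Form one block for each active coordinate. Attach the inactive coordinates, and the constant terms of $f^*$ and $h$, to the first block. Let $\nu_i$ be Lebesgue measure, let $U_i$ be the part of $f^*$ in block $i$, and let $I_i$ be the interior of its range. Condition (C1) follows from (e), we have just proved (C2), and (6) gives the density bound. Also $\sum_i\|h_i\|^2=\|h\|^2$.

By (4), the excess risk is at least $a\int\beta(f^*,h)$. Proposition 1 and Lemma 2, with $\Omega=[0,1]^M$, give (3) with the stated dependence of $c_B$. ∎

### Proof of Theorem 2

All constants depend only on $(a,L,\gamma)$. The threshold $\delta_0$ is chosen last.

*Step 1: a regularized path.* Let $Z$ be standard normal and $\sigma_0=\gamma/(2+L^2)$. Assumption C forces $\gamma\le1$, so $\sigma_0\le1/2$. For $0<\sigma\le\sigma_0$, put
$$J_\sigma(f)=\mathbb E_Z\,\mathcal E(f+\sigma Z)+\tfrac\sigma2\|f\|^2 .$$
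This functional is continuous and strongly convex on $\mathcal F$, so it has a unique minimizer $f^\sigma$. By Jensen's inequality,
$$\mathcal E(f^\sigma)\le J_\sigma(f^\sigma)\le\mathcal E(f^\circ)+\sigma(1+L^2/2)\le\min_t\mathcal E(t)-\gamma/2\le1 .\tag{8}$$
The risk $\mathcal E$ is $a^{-1}$-Lipschitz in $\|\cdot\|$. Comparing $f^\sigma$ with its mean therefore gives $\operatorname{Var}f^\sigma\ge v:=(a\gamma/2)^2$.

We also have $\|f^\sigma\|^2\le2/\sigma$ and $|J_\sigma(f)-J_{\sigma'}(f)|\le|\sigma-\sigma'|(1+\|f\|^2/2)$. Strong convexity yields
$$\tfrac\sigma2\|f^{\sigma'}-f^\sigma\|^2\le J_\sigma(f^{\sigma'})-J_\sigma(f^\sigma)\le|\sigma-\sigma'|\,(2+1/\sigma+1/\sigma').$$
Thus the path is continuous in $L_2$.

*Step 2: a norm bound.* Let $f\in\mathcal F_1$ and $\mathcal E(f)\le1$. Since $\phi(t)+\phi(-t)\ge|t|$, Assumption A gives $\int|f|e^{-|u|}\le1/a$. Put $R_1^2=48(\|f\|^2+1)$. Two applications of Lemma 1 give
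$$\tfrac12\|f\|^2\le\int_{|f|\le R_1,\ |u|\le10L}f^2\le R_1e^{10L}/a .$$
Hence $\|f\|\le V$ for a constant $V$.

*Step 3: Lipschitz bounds along the path.* Fix $m$. For $x\in[0,1]$ and $t\in\mathbb R$, let
$$H(x,t)=\int\Big[\sum_yp_y(x,x_{-m})\,\mathbb E_Z\phi\big(y(t+f^\sigma_{-m}+\sigma Z)\big)+\tfrac\sigma2(t+f^\sigma_{-m})^2\Big]dx_{-m}.$$
Let $\varphi_\sigma$ be the density of $\sigma Z$. Assumptions A and B give
$$\partial_t^2H(x,t)\ge\sigma+ae^{-L}\int e^{-|u_{-m}|}\varphi_\sigma(1-t-f^\sigma_{-m})\,dx_{-m},\tag{9}$$
$$|\partial_tH(x,t)-\partial_tH(x',t)|\le2L_m|x-x'| .\tag{10}$$
So the minimizer of $H(x,\cdot)$ is a $(2L_m/\sigma)$-Lipschitz function of $x$. It equals $f_m^\sigma$ a.e., because $f_m^\sigma$ minimizes $g\mapsto\int H(x,g(x))\,dx$ over $L_2[0,1]$. We use this continuous version.

Let $q(\sigma)$ be the minimum of the right side of (9) over $m$ and $|t|\le1$. By Step 1, $q$ is continuous on $(0,\sigma_0]$. From (9) and (10),
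$$|f_m^\sigma(x)-f_m^\sigma(x')|\le\frac{2L_m}{q(\sigma)}|x-x'|\quad\text{whenever }|f_m^\sigma(x)|,|f_m^\sigma(x')|\le1.\tag{11}$$

Take $c,R'$ from Lemma 3 with parameters $(v/2,V,L,3)$. Define
$$q_0=\tfrac12\min\{\sigma_0,\ \tfrac12ace^{-L-R'}\},\qquad D_0=2/q_0 .$$
Choose $\delta_0$ so that $D_0\delta_0$ is smaller than $1$, than $\sqrt{v/8}$, and than the threshold of Lemma 3 for $\Lambda=D_0L$. We claim that
$$q(\sigma)\ge q_0\quad\Longrightarrow\quad q(\sigma)\ge2q_0 .\tag{12}$$

Assume $q(\sigma)\ge q_0$. The continuous function $f_m^\sigma$ has mean zero, so it vanishes somewhere. By (11) and $D_0\delta_0<1$, it never reaches $\pm1$. Hence $f^\sigma\in\mathcal F_1$, and $f_m^\sigma$ is $D_0L_m$-Lipschitz on all of $[0,1]$.

Step 2 gives $\|f^\sigma_{-m}\|\le\|f^\sigma\|\le V$. Also $\operatorname{Var}f^\sigma_{-m}\ge v-(D_0\delta_0)^2\ge v/2$. By Lemma 3, for $|t|\le1$ the integral in (9) is at least
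$$ce^{-R'}\int_{-3}^3\varphi_\sigma(1-t-z)\,dz\ge\tfrac12ce^{-R'} .$$
This proves (12).

Since $q(\sigma_0)\ge\sigma_0\ge2q_0$, continuity and (12) give $q\ge2q_0$ on $(0,\sigma_0]$. So the bounds just obtained hold along the whole path. By the Arzelà–Ascoli theorem, $f^\sigma$ converges uniformly to some $f^*$ along a sequence $\sigma\to0$. For every $f\in\mathcal F$ we have $\mathcal E(f^\sigma)\le J_\sigma(f)\to\mathcal E(f)$, so $f^*$ is an oracle. It satisfies (ii) with $D=\max(D_0,V)$. It also satisfies $f^*\in\mathcal F_1$, $\|f^*\|\le V$ and $\operatorname{Var}f^*\ge v$.

*Step 4: growth.* Each component of $f^*$ has variance at most $v/8$. We can therefore split the coordinates greedily into three blocks, each carrying variance at least $v/4$. Let $U_i$ and $u^{(i)}$ be the corresponding parts of $f^*$ and $u$, with constant terms in the first block.

Put $R^2=288(V^2+1)$. Take new constants $c,R'$ from Lemma 3 with parameters $(v/4,V,L,R)$, and enlarge $R'$ so that $R'\ge24L$. Decrease $\delta_0$ so that the lemma applies with $\Lambda=D_0L$. Let $\nu_i$ be Lebesgue measure on
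$$\Omega_i=\{|U_i|\le R,\ |u^{(i)}|\le R'\},$$
and put $\Omega=\Omega_1\times\Omega_2\times\Omega_3$.

Then $(U_i)_\#\nu_i\ge c\,\mathrm{Leb}$ on $I_i=(-R,R)$. These intervals satisfy (C1) and (C2) because $R>1$. By Lemma 1, each of the six constraints defining $\Omega$ removes at most $\|h\|^2/24$ from $\int h^2$. By (4),
$$\mathcal E(f^*+h)-\mathcal E(f^*)\ge ae^{-3R'}\int_\Omega\beta(f^*,h).$$
Proposition 1 and Lemma 2 now give (iii), which implies (i). ∎

### Proof of Corollary 1

Put $P_m(g)=\|g\|+\epsilon\|g\|_{K_m}$ and $\hat P_m(g)=(\|g\|_n^2+\epsilon^2\|g\|_{K_m}^2)^{1/2}$. We use the following form of Lemma 1 and Proposition 1 in the supplement of [15], which build on [10]. It results from padding the dictionary to size $N$ with zero kernels.

**Lemma 4** ([10, 15]). *Assume the kernel conditions, $a\le p_1+p_{-1}\le1/a$, and $\epsilon\le\min\{1,1/(2B_0)\}$. Fix $f^*$ feasible in (2). There is $C_1=C_1(a,\tau,c_1)$ such that, with probability at least $1-1/N$, we have $C_1^{-1}P_m\le\hat P_m\le C_1P_m$ on every $\mathcal H_m$, and for all feasible $f$,*
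$$|(\mathcal E_n-\mathcal E)(f)-(\mathcal E_n-\mathcal E)(f^*)|\le C_1\Big(\epsilon\sum_mP_m(f_m-f_m^*)+e^{-N}\Big).$$

Let $h=\hat f-f^*$ and $S=\{0\}\cup\{m:\|f_m^*\|_{K_m}>\epsilon\}$. The definition of $\hat f$ and the triangle inequality give
$$\mathcal E_n(\hat f)-\mathcal E_n(f^*)+\lambda\sum_m\hat P_m(h_m)\le2\lambda\sum_{m\in S}\hat P_m(h_m)+2\lambda\sum_{m\notin S}\hat P_m(f_m^*).$$
On the event of Lemma 4, with $\lambda=C_1^2\epsilon$, the penalty on the left absorbs the empirical process up to $C_1e^{-N}\le C_1\epsilon^2$. Orthogonality gives $\sum_{m\in S}P_m(h_m)\le\sqrt{|S|}\,\|h\|+2B_0|S|\epsilon$. Also $P_m(f_m^*)\le2\|f_m^*\|_{K_m}$. Since $h\in\mathcal F_{2B_0}$, we obtain
$$c_{2B_0}\min\{\|h\|^2,\|h\|\}\le\mathcal E(\hat f)-\mathcal E(f^*)\le C'(\sqrt\Delta\,\|h\|+\Delta).$$
For small $\Delta$ this excludes $\|h\|>1$. It then gives $\|h\|=O(\sqrt\Delta)$ and the stated bound. For the Sobolev kernel, Theorem 2 gives $\|f_m^*\|_{K_m}\le DL_m\le D$ for $m\ge1$, and $|f_0^*|\le D$. ∎

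### Proof of Theorem 3

Here $p_y=G(yu)$. Assumption A holds with the function $u/a$, and Assumption B holds with $L_m=\operatorname{Lip}(G)\,\ell_m$. By Lindeberg's theorem, $u(X)$ converges in law to a standard normal $Z$. Hence $\min_t\mathcal E(t)=1-|\mathbb EY|\to1$ and
$$\mathbb E[Yu(X)]\to\mu:=\mathbb E[Z(2G(Z)-1)]>0 .$$
From $\phi(t)\le(1-t/2)^2$ we get $\limsup\mathcal E(2\mu u)\le1-\mu^2$. So Assumption C eventually holds with $\gamma=\mu^2/2$ and a fixed $L$, and Theorem 2 applies.

Every subsequence has a further subsequence along which the means and covariances of $(u,f^*)$ converge. It suffices to argue along such a subsequence. By Theorem 2(ii) and Lindeberg's theorem, $(u,f^*)$ converges in law to $(Z,\alpha Z+W)$ for some $\alpha\in\mathbb R$. Here $W$ is Gaussian, possibly constant, and independent of $Z$.

The function
$$\Psi(t)=\sum_y\mathbb E\big[G(yZ)\,\phi(y(\alpha Z+t))\big]$$
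is convex and even. Bounded second moments give uniform integrability, so
$$\lim\mathcal E(f^*)=\mathbb E\Psi(W)\ge\Psi(0)=\lim\mathcal E(\alpha u).$$
Since $f^*$ is an oracle, equality holds, and (3) gives $\|f^*-\alpha u\|\to0$. Moreover $1-\alpha\mu\le\Psi(0)\le1-\gamma$, so $\alpha>0$.

By Corollary 1, $\|\hat f-\alpha u\|\to0$ in probability. As $Z$ has no atom at zero, the measure of $\{\operatorname{sgn}\hat f\ne\operatorname{sgn}u\}$ tends to zero in probability. The sign of $u$ gives a Bayes rule, which proves the first claim.

Finally, $\mathcal E(f_c)\to2\,\mathbb E\min\{G(Z),1-G(Z)\}$. For $0<\eta<1$ we have $\eta\phi(t)+(1-\eta)\phi(-t)\ge2\min(\eta,1-\eta)$, with strict inequality when $|t|>1$. Since $\mathbb P(|\alpha Z|>1)>0$, this limit is strictly smaller than $\Psi(0)$. ∎

## Appendix B: Proof of Proposition 1

Write $T(z)=\sum_iz_i$ for $z\in\mathbb R^d$, $d\ge2$. For $r>0$, let $\zeta_1,\dots,\zeta_d$ be i.i.d. with a fixed smooth even density supported in $[-r/2,r/2]$. Put $\xi_i=\zeta_i-\zeta_{i+1}$, with cyclic indices. Then $T(\xi)=0$, and every $\xi_i$ has the same smooth even density $k_r$, supported in $[-r,r]$. For additive $g=\sum_ig_i$, define
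$$g^r(z)=\mathbb E\,g(z+\xi)=\sum_i(g_i*k_r)(z_i).$$
This operation smooths every component while preserving the level sets of $T$. Let $V(z,r)$ be the closed cube with centre $z$ and half-side $r$.

**Lemma 5.** *Let $Q\subset\mathbb R^d$, $d\ge2$, be an open box containing $V(z^0,2r)$, and let $t+T(z^0)\in\{\pm1\}$. Suppose that $g\in L_2(Q)$ is additive and $|g^r|\ge w\ge0$ on $V(z^0,\delta)$, where $0<\delta\le r$. Then*
$$\int_Q\beta(t+T(z),g(z))\,dz\ge c(d,\delta)\min(w^2,1),\qquad c(d,\delta)>0 .$$

*Proof.* Restrict the integral to $V(z^0,\delta)+\xi$, translate, and average over $\xi$. Since $T(\xi)=0$, Jensen's inequality bounds it below by $\int_{V(z^0,\delta)}\beta(t+T,g^r)$. We may assume $w>0$, so $g^r$ has constant sign on this cube. The image of Lebesgue measure on the cube under $z\mapsto T(z-z^0)$ has density at least some $c'(d,\delta)>0$ on $[-\delta,\delta]$. Using the side of the margin opposite to the sign of $g^r$, we get the lower bound
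$$c'\int_0^\delta(w-x)_+\,dx\ge\tfrac12c'\min(w,\delta)^2 .\qquad∎$$

Let $Q=\prod_iI_i$ and $Q_{-i}=\prod_{j\ne i}I_j$. Let $g_i(U_i)$ be the conditional expectation of $h_i$ given $U_i$, under $\nu_i$ normalized to mass one. Put $g=\sum_ig_i$ and $E=\int\beta(U,h)\,d\nu$. Conditional Jensen inequalities give $c\|g_i\|^2_{L_2(I_i)}\le\|h_i\|^2_{L_2(\nu_i)}$, as well as
$$E\ge c^k\int_Q\beta(T,g),\tag{13}$$
$$E\ge c^{k-1}\int_{\Omega_i}\int_{Q_{-i}}\beta\Big(U_i(\omega)+T(z),\ h_i(\omega)+\sum_{j\ne i}g_j(z_j)\Big)dz\,\nu_i(d\omega).\tag{14}$$

Suppose that the proposition fails for some intervals and some $c,\theta$. Then there is a sequence of admissible spaces and functions, indexed by $n$, with
$$\int\min(h_n^2,1)\,d\nu_n>nE_n+\theta\rho_n^2,\qquad\rho_n^2=\sum_i\|h_{n,i}\|^2_{L_2(\nu_{n,i})}.\tag{15}$$
The left side is at most $\min(1,k\rho_n^2)$. Hence $0<\rho_n\le\theta^{-1/2}$ and $E_n=o(\rho_n^2)$.

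Pass to a subsequence along which each $g_{n,i}/\rho_n$ converges weakly in $L_2(I_i)$ to some $\psi_i$, and put $\psi=\sum_i\psi_i$. For fixed $r$, the functions $g_{n,i}*k_r/\rho_n$ converge to $\psi_i*k_r$ uniformly on the points of $I_i$ at distance at least $r$ from its endpoints. This holds because the corresponding translates of $k_r$ form a compact subset of $L_2(I_i)$.

*Step 1: $\psi=0$.* Let $T(z^0)=\pm1$ and $V(z^0,2r)\subset Q$. Suppose that $\psi^r(z^0)\ne0$. Then there are $w,\delta>0$ such that $|g_n^r|\ge w\rho_n$ on $V(z^0,\delta)$ for all large $n$. Since $\rho_n$ is bounded, Lemma 5 and (13) contradict $E_n=o(\rho_n^2)$. Hence $\psi^r(z^0)=0$ at every such point.

Fix $i$ and $t\in I_i$. By (C2), there is $z^0\in Q$ with $z_i^0=t$ and $T(z^0)=y\in\{\pm1\}$. For all small $r$, the smooth function $\psi^r$ vanishes on a fixed neighbourhood of $z^0$ in $\{T=y\}$. Since $k\ge3$, we can choose $j,l$ with $i,j,l$ distinct. Differentiating twice along the hyperplane gives
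$$0=(\partial_i-\partial_j)(\partial_i-\partial_l)\psi^r=(\psi_i*k_r)''(z_i)$$
for $z_i$ in a neighbourhood of $t$ that does not depend on $r$.

Letting $r\to0$ shows that $\psi_i$ is a.e. affine near $t$, and hence on all of $I_i$. So $\psi$ is affine, and $\psi^r=\psi$ because $k_r$ is even. By (C1), $\psi$ vanishes on relatively open pieces of two distinct parallel hyperplanes. Therefore $\psi=0$, which means that the $\psi_i$ are constants with sum zero.

*Step 2: from weak to strong convergence.* Fix $i$ and put $\tilde h_{n,i}=h_{n,i}-\rho_n\psi_i$. By (C2) and compactness of $\bar I_i$, there is a single $r>0$ with the following property. Every $t\in\bar I_i$ admits a point $z^0(t)$ with $t+T(z^0(t))\in\{\pm1\}$ and $V(z^0(t),2r)\subset Q_{-i}$.

By Step 1, there are numbers $e_n\to0$, independent of $t$, such that
$$\Big|\sum_{j\ne i}g_{n,j}*k_r+\rho_n\psi_i\Big|\le e_n\rho_n\quad\text{on }V(z^0(t),r).$$
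Apply Lemma 5 to the inner integral in (14), with $d=k-1\ge2$, $t=U_{n,i}(\omega)$ and $\delta=r$. For a constant $c'>0$ independent of $n$, this gives
$$E_n\ge c'\int\min\big\{(|\tilde h_{n,i}|-e_n\rho_n)_+^2,\,1\big\}\,d\nu_{n,i}.$$
Consequently
$$\int\min(\tilde h_{n,i}^2,1)\,d\nu_{n,i}\le2E_n/c'+2e_n^2\rho_n^2=o(\rho_n^2).$$
Since $h_n=\sum_i\tilde h_{n,i}$, we have $\min(h_n^2,1)\le k\sum_i\min(\tilde h_{n,i}^2,1)$. The left side of (15) is therefore $o(\rho_n^2)$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

In this appendix $X$ is uniform on the cube.

*Step 1: normal approximation in total variation.* Consider a sequence of functions $f$ with $\sum_m\ell_m^2\le\Lambda^2$, $\max_m\ell_m\to0$ and $\operatorname{Var}f\ge v'>0$. We show that the total variation distance between the law of $f(X)$ and the normal law with the same mean and variance tends to zero. By centring and passing to subsequences, we may assume that $f_0=0$ and that the variances converge. Lindeberg's theorem then gives weak convergence to a nondegenerate normal law.

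Discard zero components, and let $d_m\le\ell_m$ be the length of the range of $f_m$. By (6), the law of $f_m(X_m)$ is a mixture that gives weight $d_m/\ell_m$ to the uniform law on that range. Sample these mixtures independently. Let $A$ be the set of indices that use the uniform part, and put $W=\sum_{m\in A}d_m^2$. Hölder's inequality gives
$$v'\le\sum_md_m^2\le\Big(\sum_md_m^3/\ell_m\Big)^{2/3}\Big(\sum_m\ell_m^2\Big)^{1/3}.$$
Hence $\mathbb EW\ge(v')^{3/2}/\Lambda=:2w$. The variance of $W$ is at most $\Lambda^2\max_m\ell_m^2\to0$, so $\mathbb P(W\ge w)\to1$.

Condition on a set $A$ with $W\ge w$. Once $\max_md_m^2\le w/3$, this set splits into two parts, each with $\sum d_m^2\ge w/3$. The sum of the uniform variables in either part has a log-concave density with variance at least $w/36$. A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$ [14, Lemma 5.5]. So each of the two densities is bounded by $6/\sqrt w$ and, being unimodal, has variation at most $12/\sqrt w$. Their convolution is $(72/w)$-Lipschitz.

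Further convolution and mixing preserve this bound. Thus the law of $f(X)$ is a measure with a $(72/w)$-Lipschitz density, plus a positive measure of mass $o(1)$. Weak convergence and the common Lipschitz bound imply pointwise convergence of these densities. Scheffé's lemma completes the step.

*Step 2: a pointwise lower bound.* If $\delta^2\le v/3$, split the coordinates into two blocks, each carrying variance at least $v/3$. Write $f=f^{(1)}+f^{(2)}$ and $u=u^{(1)}+u^{(2)}$ accordingly, with constant terms in the first block.

Choose $c_*>0$ so that every normal density with mean in $[-V,V]$ and variance in $[v/3,V^2]$ is at least $2c_*$ on $[-R-1,R+1]$. Define $R'$ by $4L^2/R'^2=c_*/8$. Neither constant involves $\Lambda$.

Let $\mu_i$ be the image under $f^{(i)}$ of Lebesgue measure on $\{|u^{(i)}|\le R'/2\}$. By Chebyshev's inequality, the restriction removes mass at most $c_*/8$. By Step 1, for small enough $\delta$, the measure $\mu_i$ is therefore within $c_*/4$, in total variation norm, of one of the normal laws above. So the density $q_i$ of its absolutely continuous part is at least $c_*$ on $[-R-1,R+1]$, outside a set of measure at most $1/4$. For $|z|\le R$, it follows that
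$$(q_1*q_2)(z)\ge\int_0^1q_1(z-t)q_2(t)\,dt\ge c_*^2/2 .$$
Finally, $f_\#(\mathrm{Leb}|_{\{|u|\le R'\}})\ge\mu_1*\mu_2$. The lemma holds with $c=c_*^2/2$. ∎
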